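# Near-Optimal Permutation Recovery in Colored Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector of $n$ i.i.d. data points is observed in additive Gaussian noise with covariance matrix $K$, and the permutation that sorts the data is to be identified. For Gaussian data, an efficient optimal decoder is known in the *linear regime*, where $K$ differs from a multiple of the identity by a matrix of rank at most two. This paper solves the problem, up to a factor polynomial in $n$, for every $K$ with spectrum in a fixed compact subset of $(0,\infty)$. Up to such a factor, the optimal probability of correct recovery is $e^{\mathcal L(K)}/n!$, where $\mathcal L(K)$ is the value of a convex program over one scalar function. Using the minimizer as a least-squares penalty, and sorting the estimate, achieves this value in polynomial time.

For Gaussian data, we then show that some linear decoder attains the optimal exponent if and only if one resolvent of $K$ has an asymptotically constant diagonal. This holds for stationary noise, where the exponent has a closed form. The right linear filter is not the conditional mean: sorting the conditional mean loses an exponential factor unless the noise is asymptotically white.

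## I. Introduction

A system that collects noisy or privatized scores often needs only their ranking. When the data are exchangeable and the noise is white, sorting the observation is optimal. When the noise is correlated or has unequal variances, the optimal rule compares $n!$ integrals over cones, and neither its structure nor its performance is apparent.

This paper addresses the following question: *In colored noise, how should the permutation be recovered, and with what probability does recovery succeed?*

### A. Related Work

Conditions under which sorting the conditional mean maximizes the probability of a correct ordering were studied in [5], [6]. Jeong, Dytso, Cardone and Poor treated isotropic noise in [2]. In [1] they determined when the optimal decoder for Gaussian data is exactly linear: the posterior covariance must be scalar on the hyperplane orthogonal to the all-ones vector. They left open the form of the optimal decoder for other covariances, bounds on its error probability, and the performance of the conditional mean [1, Secs. IV-D, IV-E].

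Later work gave an integral expression for the error probability of linear decoders, and low- and high-noise expansions for isotropic noise [3]. Privacy trade-offs are studied in [4]. Feature matching [8] and shuffled regression [9] concern different observation models. Hardness of finding the most likely geometric structure of Gaussian points is proved in [10].

In white noise, recovery succeeds when $n$ i.i.d. planar points form an increasing chain. Deuschel and Zeitouni [7] analyzed this event through a variational problem, and our white-noise exponent is the value of that problem for a Gaussian pair. In colored noise the points are dependent, and the decoder must also be found.

We borrow several techniques. The use of convex order in Section V-A is inspired by [12], [13], and our functional resembles the one for moment measures [14]. Lemma 4 rests on a transport inequality from [15]; see also [16]. Appendix B uses a regularized form of Forster's rescaling [17].

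### B. Contributions

For every covariance matrix with spectrum bounded away from zero and infinity, we obtain the following.

1. We determine the optimal probability of correctness within a polynomial factor, and attain it by convex optimization followed by sorting (Theorem 1). The data may have any even, smooth, strongly log-concave density.
2. For Gaussian data, we characterize when any linear decoder attains the optimal exponent, and give such a decoder explicitly (Theorem 2).
3. For Gaussian data, we compute the exponent for stationary noise, show that the conditional mean is exponentially suboptimal, and show that white noise is least favorable up to a polynomial factor.
4. We construct the decoder in polynomial time. In contrast, for a worst-case observation it is NP-hard to approximate the optimal decision even within an exponential factor.

### C. Paper Organization

Section II sets up the model. Section III derives an identity valid for all decoders. Section IV states the two theorems and their consequences, and Sections V and VI prove the theorems. Section VII concludes. Auxiliary proofs are in the appendices.

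## II. Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Gamma^2=x^T\Gamma x$. The standard basis is $e_1,\dots,e_n$, and $t_+=\max\{t,0\}$. Scalar functions act on vectors entrywise. The empirical measure of the entries of $x$ is $\nu_x$, and $\mathsf W_2$ is the quadratic Wasserstein distance. Thus $\sqrt n\,\mathsf W_2(\nu_x,\nu_{x'})\le\|x-x'\|$, with equality if one permutation sorts both vectors. Relative entropy is denoted by $\mathrm{KL}$. □

The data $X\in\mathbb R^n$ have i.i.d. entries with an even density $f=e^{-\psi}$, where $\psi\in C^2$. We observe $Y=X+N$, with $N\sim\mathcal N(0,K)$ independent of $X$. We fix $\kappa\ge1$ and assume
$$\kappa^{-1}\le\psi''\le\kappa,\qquad \kappa^{-1}I\preceq K\preceq\kappa I.\tag{1}$$
The letters $c,C$ denote positive constants that depend only on $\kappa$. By *Gaussian data* we mean $X\sim\mathcal N(0,I)$, which is the model of [1].

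For a permutation $\pi$, let $\mathcal H_\pi=\{x:x_{\pi_1}\le\dots\le x_{\pi_n}\}$. Let $\mathrm{sort}(x)$ be the $\pi$ with $x\in\mathcal H_\pi$, with ties broken by index. A decoder is a measurable map $d$ from $\mathbb R^n$ to permutations, and
$$P_c(d)=\Pr(X\in\mathcal H_{d(Y)}),\qquad P_c^\star=\max_d P_c(d).$$
A decoder is *linear* if $d(y)=\mathrm{sort}(Ay+b)$ for some matrix $A$ and vector $b$.

At a fixed noise level $P_c^\star$ is small, so decoders should be compared multiplicatively. The quantity $\log(n!P_c^\star)$ is the gain over blind guessing. It equals the maximal leakage [11] from the permutation to $Y$. We call a sequence of decoders *asymptotically optimal* if $P_c(d)\ge e^{-o(n)}P_c^\star$.

## III. An Identity for the Probability of Correctness

The identity and the comparison proved in this section hold for every $n\ge1$ and every positive definite $K$, since $\kappa$ may be enlarged.

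**Definition 1.** A *potential* is an even, strongly convex function $V:\mathbb R\to\mathbb R$ such that $p_V=fe^V$ is a probability density.

Every potential has $V(0)\le0$, and by Jensen's inequality
$$V(0)\le V(x)\le\log\int_{x-1/2}^{x+1/2}e^V\le\psi(|x|+\tfrac12)\le C(1+x^2).\tag{2}$$
Define
$$\mathcal E_V(x,y)=\tfrac12\|y-x\|_{K^{-1}}^2+\sum_iV(x_i).$$
Let $\hat x=\hat x_V(y)$ be the minimizer in $x$, and let $V_K(y)$ be the minimum value. The Moreau envelope $V_K$ has gradient $u=K^{-1}(y-\hat x)$. The pair $(\hat x,u)$ is characterized by
$$y=\hat x+Ku,\qquad u_i\in\partial V(\hat x_i)\ \text{ for all }i.\tag{3}$$
The excess $\Delta_V(x,y)=\mathcal E_V(x,y)-V_K(y)$ satisfies
$$\Delta_V=\tfrac12\|x-\hat x\|_{K^{-1}}^2+\sum_i\big[V(x_i)-V(\hat x_i)-u_i(x_i-\hat x_i)\big]\ge\frac{\|x-\hat x\|^2}{2\kappa}.\tag{4}$$

**Lemma 1.** *Suppose $V-\mu x^2/2$ is convex, with $\mu>0$. Then $\hat x$ and $u$ are odd and $\kappa$-Lipschitz, and $(\kappa+1/\mu)^{-1}I\preceq\nabla^2V_K\preceq\kappa I$ almost everywhere.*

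*Proof.* Oddness follows from (3). Increments between two points satisfy $\bar y=\bar x+K\bar u$ and $\bar x^T\bar u\ge\mu\|\bar x\|^2$. Hence $\|\bar y\|_{K^{-1}}^2\ge\|\bar x\|_{K^{-1}}^2+\|\bar u\|_K^2$, which gives the Lipschitz bounds. Also,
$$\bar u^T\bar y\ge\mu\|\bar x\|^2+\|K\bar u\|^2/\kappa\ge\|\bar y\|^2/(\kappa+1/\mu).\qquad\blacksquare$$

Let $Q_V$ be the probability measure with density proportional to $e^{-V_K}$, and set
$$\Phi(V)=\log\int e^{-V_K(y)}dy+n\log\int fe^V-\tfrac12\log\det(2\pi K).\tag{5}$$
The middle term vanishes for a potential. It makes $\Phi$ invariant under adding constants, so $\Phi$ may be applied to unnormalized functions. Since $V_K(y)$ is concave in $V$, the functional $\Phi$ is convex.

We write $\mathbb E_V$ for expectation when $Y\sim Q_V$, and put $\hat X=\hat x_V(Y)$.

**Proposition 1.** *Let $V$ be a potential and $d$ a decoder. Draw $n$ i.i.d. samples from $p_V$, independently of $Y\sim Q_V$, and arrange them into a vector $X'\in\mathcal H_{d(Y)}$. Then*
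$$n!\,P_c(d)=e^{\Phi(V)}\,\mathbb E_V\,e^{-\Delta_V(X',Y)}.\tag{6}$$
*In particular, $n!P_c^\star\le e^{\Phi(V)}$.*

*Proof.* Substituting $f=p_Ve^{-V}$ gives
$$P_c(d)=\int\frac{e^{-V_K(y)}}{\sqrt{\det(2\pi K)}}\int_{\mathcal H_{d(y)}}e^{-\Delta_V(x,y)}\prod_ip_V(x_i)\,dx\,dy.$$
Given $Y=y$, the density of $X'$ is $n!\prod_ip_V(x_i)$ on $\mathcal H_{d(y)}$. ∎

Suppose that $V'$ is $C$-Lipschitz, so that $\Delta_V\le C\|x-\hat x\|^2$. Let $d=\mathrm{sort}\circ\tilde x$ for any estimator $\tilde x$. Then $\|X'-\tilde x(Y)\|=\sqrt n\,\mathsf W_2(\nu_{X'},\nu_{\tilde x(Y)})$. Jensen's inequality and the triangle inequality give
$$\log(n!P_c(d))\ge\Phi(V)-C\,\mathbb E_V\Big[\|\tilde x(Y)-\hat X\|^2+n\mathsf W_2^2(\nu_{\hat X},p_V)+n\mathsf W_2^2(\nu_{X'},p_V)\Big].\tag{7}$$
So the upper bound is nearly attained when the entries of $\hat X$ look like a sample from $p_V$.

**Definition 2.** A potential $V$ is *matched* to $K$ if $\mathbb E_V\,\nu_{\hat X}=p_V$.

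**Proposition 2.** *If $V$ is matched and $W$ is any potential, then*
$$\Phi(W)-\Phi(V)\ge n\,\mathrm{KL}(p_V\|p_W)+\frac1{2\kappa}\mathbb E_V\|\hat x_W(Y)-\hat x_V(Y)\|^2.\tag{8}$$
*Hence there is at most one matched potential, and it minimizes $\Phi$.*

*Proof.* We have $V_K(Y)-W_K(Y)=\sum_i(V-W)(\hat X_i)+\Delta_W(\hat X,Y)$. Apply Jensen's inequality to $\Phi(W)-\Phi(V)=\log\mathbb E_Ve^{V_K-W_K}$. Then use Definition 2 and (4). ∎

## IV. Main Results and Discussion

Let $\mathcal L(K)=\inf_V\Phi(V)$, where the infimum is over all potentials.

**Theorem 1.** *Assume (1) and $n\ge2$. There is a unique potential $V$ matched to $K$. Its derivative is Lipschitz, with $1/(3\kappa)\le V''\le3\kappa^3$ almost everywhere. The decoder*
$$d_V(y)=\mathrm{sort}\Big(\operatorname*{argmin}_x\ \tfrac12(y-x)^TK^{-1}(y-x)+\sum_iV(x_i)\Big)$$
*satisfies*
$$n^{-C}\,\frac{e^{\mathcal L(K)}}{n!}\le P_c(d_V)\le P_c^\star\le\frac{e^{\mathcal L(K)}}{n!}.$$

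**Remark 1.** The posterior mode of $X$ uses the penalty $-\log f$, whereas $d_V$ uses $-\log f+\log p_V$. The extra term favors placing entries where the other entries are sparse. There they can move further without changing the permutation.

For Gaussian data, consider the quadratic potentials $\frac\lambda2x^2+\frac12\log(1-\lambda)$ with $\lambda\in(0,1)$. They have
$$p_V=\mathcal N\big(0,\tfrac1{1-\lambda}\big),\qquad Q_V=\mathcal N(0,K+I/\lambda),\qquad\hat x(y)=(I+\lambda K)^{-1}y.$$
The least value of $\Phi$ among them is
$$\mathcal L_G(K)=\min_{0<\lambda<1}\Big\{\tfrac12\log\det\big(I+(\lambda K)^{-1}\big)-\tfrac n2\log(1-\lambda)\Big\}.$$
The minimizer is the unique root of
$$\frac1n\operatorname{tr}(I+\lambda K)^{-1}=\frac\lambda{1-\lambda},\tag{9}$$
and it lies in $[\frac1{2+\kappa},\frac12)$. For this root, define
$$B=(I+\lambda K)^{-1},\qquad\mathsf D(K)=\sum_i\Big(B_{ii}-\frac\lambda{1-\lambda}\Big)^2.$$
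Since $\hat X\sim\mathcal N(0,B/\lambda)$, the quadratic potential is matched whenever $\mathsf D(K)=0$.

**Theorem 2.** *Let the data be Gaussian. Let $K_n$ satisfy (1), with $n$ ranging over an infinite set. Let $V_n$ be the matched potential, and let $\lambda_n,B_n$ be as above. The following are equivalent:*

1. *Some sequence of linear decoders is asymptotically optimal.*
2. *Every locally uniform limit point of $(V_n)$ is quadratic.*
3. *$\mathsf D(K_n)=o(n)$.*
4. *The decoders $\mathrm{sort}\big((I+\lambda_nK_n)^{-1}y\big)$ are asymptotically optimal.*
5. *$\log(n!P_c^\star)=\mathcal L_G(K_n)+o(n)$.*

**Remark 2.** Condition 1) puts no restriction on $A$ or $b$. Applying the theorem to subsequences shows that if $\mathsf D(K)\ge\varepsilon n$ and $n$ is large, then every linear decoder has $P_c\le e^{-c(\varepsilon,\kappa)n}P_c^\star$.

The data are Gaussian in Sections IV-A to IV-D.

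### A. Stationary Noise Admits a Linear Decoder

The next bound is proved in Appendix C.

**Proposition 3.** *For $n\ge2$, the decoder $d(y)=\mathrm{sort}(By)$ satisfies*
$$\mathcal L_G(K)-C\big(\mathsf D(K)+\log\log(n+1)\big)\le\log(n!P_c(d))\le\log(n!P_c^\star)\le\mathcal L_G(K).$$

A circulant $K$ has $\mathsf D(K)=0$, so this decoder is then optimal within a power of $\log n$. If $K$ has any prescribed spectrum and Haar-distributed eigenvectors, then $\mathrm{Var}(B_{ii})\le2/n$ and $\mathbb E\,\mathsf D(K)\le2$. Thus condition 3) is typical, while the exact linear regime of [1] is exceptional.

Now let $K_n=T_n(S)$ be the Toeplitz matrix of a spectral density with $\kappa^{-1}\le S\le\kappa$. Bounded symbols $g,h$ satisfy
$$\|T_n(g)T_n(h)-T_n(gh)\|_F^2\le\|g\|_\infty^2\sum_k\min\{|k|,n\}|\hat h_k|^2=o(n).$$
So for fixed $\lambda$, the matrix $(I+\lambda K_n)^{-1}$ is within $o(\sqrt n)$ of $T_n(1/(1+\lambda S))$ in Frobenius norm. It follows from (9) that $\lambda_n$ converges, and that $\mathsf D(K_n)=o(n)$. Szegő's theorem [19] then gives
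$$\lim_{n\to\infty}\frac1n\log(n!P_c^\star)=\min_{0<\lambda<1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{1+\lambda S(\omega)}{\lambda(1-\lambda)S(\omega)}\,d\omega.$$

### B. The Conditional Mean Is Suboptimal

The conditional mean $(I+K)^{-1}y$ corresponds to $\lambda=1$, but (9) always gives $\lambda<1/2$. Appendix D shows that the difference matters.

**Proposition 4.** *The decoders $\mathrm{sort}((I+K_n)^{-1}y)$ are asymptotically optimal if and only if $\|K_n-\frac{\operatorname{tr}K_n}nI\|_F^2=o(n)$.*

In particular, sorting the output of the Wiener filter loses an exponential factor whenever $S$ is not constant.

### C. Memoryless Noise Needs a Nonlinear Decoder

If $K=\mathrm{diag}(\sigma_i^2)$, then $d_V$ solves the scalar equations $x_i+\sigma_i^2V'(x_i)=y_i$ and sorts the solutions. Condition 3) holds exactly when the empirical variance of the $\sigma_i^2$ tends to zero. For example, two distinct noise levels in fixed positive proportions make every linear decoder exponentially worse than $d_V$.

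### D. White Noise Is Least Favorable

**Proposition 5.** *With $\sigma^2=(\det K)^{1/n}$, we have $\mathcal L(K)\ge\mathcal L(\sigma^2I)=n\operatorname{arcsinh}(1/\sigma)$.*

*Proof.* In (5), substitute $y=(I+bK^{1/2})x$ with $b>0$, and use $V_K(y)\le\mathcal E_V(x,y)$. This gives
$$e^{\Phi(V)}\ge\det(K^{-1/2}+bI)\Big(\int f(bx)e^{-V(x)}dx\Big)^n\ge\Big(\frac{2(\sigma^{-1}+b)}{1+b^2}\Big)^n.$$
The last step uses Minkowski's determinant inequality, and Cauchy–Schwarz against $\int fe^V=1$. The choice $b=\sqrt{1+\sigma^{-2}}-\sigma^{-1}$ yields the lower bound. Conversely,
$$\mathcal L_G(\sigma^2I)=\frac n2\min_\lambda\log\Big(\frac{\sigma^{-2}}\lambda+\frac{1+\sigma^{-2}}{1-\lambda}\Big)=n\operatorname{arcsinh}(1/\sigma).\qquad\blacksquare$$

Hence, up to a polynomial factor, white noise hides the ranking best among covariances satisfying (1) with a given determinant, or with a given trace.

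### E. On the Computational Complexity

The following statements are proved in Appendices E and F. The first counts real arithmetic operations and evaluations of $\psi$.

**Proposition 6.** *Assume (1). Given $K$, a randomized polynomial-time algorithm constructs, with probability at least $2/3$, a decoder with $P_c\ge n^{-C}P_c^\star$. This decoder uses $O(n^2\log n)$ operations per observation.*

**Proposition 7.** *For Gaussian data and $\kappa=2$, there is $c>0$ for which the following task is NP-hard: given rational $K$ and $y$, find a permutation whose posterior probability is at least $e^{-cn}$ times the largest one.*

Thus the averaging over $Y$ in Proposition 6 cannot be removed.

### F. Discussion on Possible Extensions

Our constants depend on $\kappa$ and are not optimized. The results therefore do not cover noise that vanishes with $n$, or nearly singular covariances. We also do not know whether the factor $n^{-C}$ can always be replaced by a power of $\log n$. Finally, the existence of a convex matched potential uses the log-concavity of $f$.

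## V. Proof of Theorem 1

We construct a matched potential, prove that it is regular, and bound the Wasserstein terms in (7).

We use the following standard facts [18]. Let $Y$ have density proportional to $e^{-\Psi}$, where $\nabla\Psi$ is Lipschitz and $\nabla^2\Psi\succeq\rho I$. For locally Lipschitz $G$ with gradient of polynomial growth,
$$\mathbb E[G\,\nabla\Psi]=\mathbb E\,\nabla G,\qquad\mathrm{Var}\,G\le\rho^{-1}\mathbb E\|\nabla G\|^2.\tag{10}$$
If $G$ is 1-Lipschitz, then
$$\Pr(|G-\mathbb EG|\ge t)\le2e^{-\rho t^2/2}.\tag{11}$$
For a Lipschitz vector field $\xi$ with Jacobian $J_\xi$, mollifying and integrating by parts twice gives
$$\mathbb E(\operatorname{div}\xi-\xi^T\nabla\Psi)^2=\mathbb E\big[\operatorname{tr}(J_\xi^2)+\xi^T\nabla^2\Psi\,\xi\big].\tag{12}$$

Set $\mu=1/(3\kappa)$, and let $\mathcal V$ be the nonempty set of potentials for which $V-\mu x^2/2$ is convex. For $V\in\mathcal V$, Lemma 1 gives $\rho=1/(4\kappa)$ for $Q_V$. By (11), each $Y_i$ and each $\hat X_i$ is then centered and $C$-sub-Gaussian. In this section all expectations are under $Q_V$.

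### A. Existence of a Matched Potential

We minimize $\Phi$ over $\mathcal V$, and show that the constraint does not affect the first-order condition.

*Step 1: A minimizer exists.* Take a minimizing sequence $V_m$. Convexity and (2) give $V_m(x)\le\frac12V_m(0)+C(1+x^2)$. Since $(V_m)_K(y)\le\sum_iV_m(y_i)$, we get $\Phi(V_m)\ge-\frac n2V_m(0)-Cn$. So $V_m(0)$ is bounded, and a subsequence converges locally uniformly to some $V$.

We have $\limsup_m(V_m)_K\le V_K$ pointwise. Fatou's lemma, applied to both integrals in (5), shows that $V$ is a minimizer after normalization. Write
$$V=\mu x^2/2+W,\qquad p=p_V,\qquad q=\mathbb E\,\nu_{\hat X}.$$
Both $p$ and $q$ are even.

*Step 2: The first-order condition.* Let $\tilde W$ be even, convex and Lipschitz, and put $V_\epsilon=V+\epsilon(\tilde W-W)$ for $\epsilon\in[0,1]$. The functions $fe^{V_\epsilon}$ and $e^{-(V_\epsilon)_K}$ are pointwise convex in $\epsilon$, and they are integrable at $\epsilon=0,1$.

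By the envelope theorem, the right derivative of $(V_\epsilon)_K(y)$ at zero is $\sum_i(\tilde W-W)(\hat x_i(y))$. Monotone convergence of difference quotients shows that the right derivative of $\Phi(V_\epsilon)$ at zero is
$$n\int(\tilde W-W)\,d(p-q)\in[-\infty,\infty).$$
By minimality it is nonnegative.

Taking $\tilde W=0$ gives $\int W\,dp\le\int W\,dq<\infty$. Taking $\tilde W=t(|x|-s)_+$ shows that $p$ has a first moment. Letting $t\to\infty$ gives
$$U(s):=\int(x-s)_+\,d(p-q)(x)\ge0$$
for $s\ge0$. The function $U$ is even and continuous, and it vanishes at infinity. It satisfies $U''=p-q$ in the sense of distributions.

Write $W(x)=W(0)+\int_{[0,\infty)}(|x|-s)_+\,\omega(ds)$ with $\omega\ge0$. Then $2\int U\,d\omega=\int W\,d(p-q)\le0$. Hence $W$ is affine on every component of $\{U>0\}$.

*Step 3: The set $\{U>0\}$ is empty.* Suppose $(a,b)$ is a component. Fix $i$ and put $w=(I+\mu K)e_i$. If $\hat x_i(y)$ and $\hat x_i(y)+t$ both lie in $(a,b)$, then (3) gives
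$$\hat x(y+tw)=\hat x(y)+te_i,\qquad u(y+tw)=u(y)+\mu te_i.$$
So the open set $\{a<\hat x_i<b\}$ meets each line parallel to $w$ in disjoint intervals. The map $\hat x_i$ sends each interval onto $(a,b)$ at unit speed in $t$.

Along such an interval, $V_K=\sum_jV(\hat x_j)+\frac12u^TKu$ is a quadratic polynomial in $\hat x_i$, with second derivative $\mu+\mu^2K_{ii}$. By Fubini's theorem, $q$ has a density on $(a,b)$. Moreover, $r=q/p$ is there a positive mixture, over $i$ and $h\in\mathbb R$, of the functions
$$\exp\big(\psi(x)-\tfrac12(2\mu+\mu^2K_{ii})x^2+hx\big).$$
These are convex, because $2\mu+\mu^2\kappa<1/\kappa\le\psi''$. So $r$ is convex.

On $(a,b)$ we have $U''=p(1-r)$. Since $U$ is positive and tends to zero at both ends, $r(s_0)>1$ for some $s_0$. By convexity, $r>1$ on one whole side of $s_0$. The two sides are treated alike, so assume this side is $[s_0,b)$. There $U$ is positive and concave, and it tends to zero at $b$.

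This is impossible if $b=\infty$. If $b<\infty$, then $U'(b-)<0$, so $U'(b+)=U'(b-)-q(\{b\})<0$. Then $U$ is negative just after $b$, a contradiction.

Therefore $U\equiv0$ and $p=q$. By Proposition 2, $V$ is the unique matched potential and $\Phi(V)=\mathcal L(K)$.

### B. Regularity

**Lemma 2.** *The matched potential is differentiable, and $v=V'$ is $3\kappa^3$-Lipschitz. For $s\ge0$,*
$$p(s)\ge ce^{-\kappa s^2/2},\qquad T(s):=\int_s^\infty p\le\frac{C\,p(s)}{1+s}.\tag{13}$$

*Proof.* Take $0\le a\le b$, and take $\alpha\in\partial V(a)$ and $\beta\in\partial V(b)$ with $0\le\alpha\le\beta$. Apply the identity $\mathbb E[u_iG]=\mathbb E\,\partial_iG$ to $G=(\min\{u_i,\beta\}-\alpha)_+$. Almost everywhere,
$$u_iG\ge(\beta-\alpha)\mu\,\hat x_i\mathbf 1\{\hat x_i>b\},\qquad\partial_iG\le\kappa\mathbf 1\{a\le\hat x_i\le b\}.$$
Averaging over $i$ and using $p=q$ gives
$$(\beta-\alpha)\mu\int_b^\infty xp(x)\,dx\le\kappa\int_a^bp.$$
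On $[0,\infty)$ the function $V$ increases and $\psi'(x)\le\kappa x$. Hence
$$\int_b^\infty xp\ge\kappa^{-1}e^{V(b)}\int_b^\infty\psi'f=p(b)/\kappa.$$
Thus $\beta-\alpha\le3\kappa^3\int_a^bp/p(b)$. Taking $a=b$ gives differentiability. Subdividing intervals gives the Lipschitz bound, because $p$ is continuous and positive.

Next apply the same identity to $G=\min\{1,(\hat x_i-s)_+/h\}$, average over $i$, and let $h\downarrow0$. This gives
$$\mu\int_s^\infty xp(x)\,dx\le\kappa p(s).\tag{14}$$
Since $e^V$ increases with $|x|$, Chebyshev's association inequality gives $\int|x|p\ge\int|x|f\ge c$. So $p(0)\ge c$ by (14), and $p(s)\ge p(0)e^{-\kappa s^2/2}$. The bound on $T$ follows from this for $s\le1$, and from (14) for $s\ge1$. ∎

### C. Fluctuations of the Empirical Measure

Let $M(s)=\#\{i:\hat X_i>s\}$. This count is not Lipschitz, so (10) does not bound its variance directly. It is, however, exactly the divergence of a Lipschitz vector field.

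**Lemma 3.** *For $s\ge0$, $\ \mathrm{Var}\,M(s)\le Cn(1+s)p(s)$.*

*Proof.* Define
$$\xi(y)=(\hat x-s)_++K\,(u-v(s))_+.$$
Put $H=\mathrm{diag}(V''(\hat x_i))$ and $P=\mathrm{diag}(\mathbf 1\{\hat x_i>s\})$. The map $x\mapsto x+Kv(x)$ is bi-Lipschitz, with inverse $\hat x$. So almost everywhere $J_{\hat x}=(I+KH)^{-1}$, and
$$J_\xi=(I+KH)\,P\,(I+KH)^{-1}.$$
This is a projection of rank $M(s)$. Hence $\operatorname{div}\xi=\operatorname{tr}(J_\xi^2)=M(s)$.

Write $M(s)=(\operatorname{div}\xi-\xi^Tu)+\xi^Tu$. Apply (12) to the first term, and the variance bound in (10) to the second. We obtain
$$\mathrm{Var}\,M(s)\le C\,\mathbb E\big[M(s)+\|\xi\|^2+\|J_\xi^Tu\|^2\big].$$
Here $\|\xi\|\le C\|P\hat x\|$. Also,
$$\|J_\xi^Tu\|\le\kappa\|P(I+HK)u\|\le C(\|P\hat x\|+\|Py\|),$$
because $|u_i|\le C|\hat x_i|$ and $Ku=y-\hat x$. By sub-Gaussianity, for every $t\ge1$,
$$\mathrm{Var}\,M(s)\le C\sum_i\mathbb E\big[(1+\hat X_i^2+Y_i^2)\mathbf 1\{\hat X_i>s\}\big]\le Cn\big(tT(s)+e^{-ct}\big).$$
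Take $t$ to be a large multiple of $(1+s)^2$, and use (13). ∎

The next lemma is proved in Appendix A.

**Lemma 4.** *Let $p$ be an even, positive, continuous, $C$-sub-Gaussian density. Let $S\in\mathbb R^n$ be a symmetric random vector with $\mathbb E\,\nu_S=p$. For $R$ a sufficiently large constant multiple of $\sqrt{\log n}$,*
$$n\,\mathbb E\,\mathsf W_2^2(\nu_S,p)\le C+\frac Cn\int_0^R\frac{\mathrm{Var}\,\#\{i:S_i>s\}}{p(s)}\,ds.$$

Lemmas 3 and 4 give
$$n\,\mathbb E\,\mathsf W_2^2(\nu_{\hat X},p)\le C\log n.\tag{15}$$
For an i.i.d. sample from $p$, the count has variance at most $nT(s)$. So (15) also holds for $\nu_{X'}$. Inserting both bounds into (7), with $\tilde x=\hat x$, gives the lower bound of Theorem 1. The upper bound is Proposition 1. ∎

## VI. Proof of Theorem 2

We prove
$$1)\Rightarrow2)\Rightarrow3)\Rightarrow4)\Rightarrow1),\qquad3)\Rightarrow5)\Rightarrow2).$$
The implication $4)\Rightarrow1)$ is immediate. Proposition 3 gives $3)\Rightarrow4)$ and $3)\Rightarrow5)$.

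Write $v_n=V_n'$ and $p_n=p_{V_n}$. By Lemma 2, every subsequence has a further subsequence along which $V_n\to V$ and $v_n\to v=V'$ locally uniformly. The $p_n$ are uniformly sub-Gaussian. So $V$ is a potential, and $p_n\to p=p_V$ in $\mathsf W_2$. We work along such subsequences and often omit $n$.

### A. Proof of the Implication 1) ⇒ 2)

The idea is that an asymptotically optimal linear decoder forces almost all coordinates to behave like one scalar channel. For a scalar channel the matched potential is quadratic.

Let the decoder be $\mathrm{sort}(z(y))$, where $z(y)=Ay+b$. For each $y$, sorting $(A+t^2I)y+b+t(1,\dots,n)^T$ gives the same output when $t>0$ is small. By dominated convergence, we may therefore assume that $A$ is invertible.

The following lemma turns the rare event that the two decoders nearly agree into a typical event. It is proved in Appendix B.

**Lemma 5.** *Under condition 1), there are matrices $\Gamma\succeq I$ with $\operatorname{tr}(I-\Gamma^{-1})=o(n)$, and functions $\Psi$ with Lipschitz gradient and $c\Gamma\preceq\nabla^2\Psi\preceq C\Gamma$, with the following properties. Let $Y$ have density proportional to $e^{-\Psi}$, put $\hat X=\hat x_{V_n}(Y)$ and $Z=z(Y)$, and let $i,j$ be independent uniform indices. Then:*

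- *(a) for each $\eta>0$, $\ \Pr\big(|\hat X_i-\hat X_j|>\eta,\ (\hat X_i-\hat X_j)(Z_i-Z_j)\le0\big)\to0$;*
- *(b) $\mathsf W_2(\mathrm{law}(\hat X_i),p_n)\to0$;*
- *(c) $\mathbb E\|\Gamma^{-1}\nabla\Psi(Y)-u(Y)\|^2=o(n)$.*

Take $Y,i,j$ as in the lemma. Suppose, for a contradiction, that $v$ is not linear. As $v$ is odd, the functions $1$, $s$ and $v(s)$ are then linearly independent.

*Step 1: A local limit.* For $\theta\in\mathbb R^4$, put
$$h_\theta=\theta_1e_i+\theta_2Ke_i+\theta_3e_j+\theta_4Ke_j.$$
Since $\|I-\Gamma^{-1}\|_F^2=o(n)$, we have $\mathbb E\|h_\theta-\Gamma^{-1}h_\theta\|^2\to0$. Define
$$F_n(\theta)=(\hat x_i,\hat x_j)(Y+h_\theta),\qquad\Lambda_n(\theta)=(z_i-z_j)(Y+\Gamma^{-1}h_\theta).$$
Discard the event $i=j$, which has probability $1/n$. Rescale the affine function $\Lambda_n$ by a positive factor so that its five coefficients form a unit vector.

The $F_n$ are uniformly Lipschitz, and $F_n(0)$ is tight by (b). So along a subsequence $(F_n,\Lambda_n)$ converges in law, locally uniformly, to a pair $(F,\Lambda)$. Write $F=(F^1,F^2)$. Almost surely, the limit has three properties.

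(i) $(F^1(\theta)-F^2(\theta))\Lambda(\theta)\ge0$ for all $\theta$.

To see this, fix $\theta$ and let $w=\Gamma^{-1}h_\theta$. Given $i,j$, the relative entropy of the law of $Y+w$ with respect to that of $Y$ is
$$\mathbb E[\Psi(Y+w)-\Psi(Y)]\le C\|w\|_\Gamma^2\le C\|\theta\|^2.$$
Events of vanishing probability keep this property under a change of measure with bounded relative entropy. So (a) also holds at $Y+w$. This proves (i) for rational $\theta$, and continuity extends it to all $\theta$.

(ii) For all $\theta,s,t$,
$$F\Big(\theta+\big(s-F^1(\theta),\ v(s)-v(F^1(\theta)),\ t-F^2(\theta),\ v(t)-v(F^2(\theta))\big)\Big)=(s,t).$$
By (3), this holds exactly for $F_n$ and $v_n$, and it passes to the limit.

(iii) For all $\tau$, $\ F^2(\tau,0,0,0)=F^2(0)$ and $F^1(0,0,\tau,0)=F^1(0)$.

This follows from $\mathbb E|\hat x_j(Y+\tau e_i)-\hat x_j(Y)|^2\le\kappa^2\tau^2/n$.

*Step 2: A scalar response.* Write
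$$\Lambda(\theta)=\Lambda(0)+\alpha\theta_1+\beta\theta_2-\tilde\alpha\theta_3-\tilde\beta\theta_4,$$
and put $g(s)=\alpha s+\beta v(s)$ and $\tilde g(s)=\tilde\alpha s+\tilde\beta v(s)$. By (i) and (ii), the expression
$$\Lambda(\theta)+g(s)-g(F^1(\theta))-\tilde g(t)+\tilde g(F^2(\theta))$$
is nonnegative for $s>t$ and nonpositive for $s<t$. So it vanishes for $s=t$. Linear independence gives $g=\tilde g$, and then
$$\Lambda(\theta)=g(F^1(\theta))-g(F^2(\theta)).$$
In particular $(\alpha,\beta)\ne(0,0)$.

Let $a(\tau)$ be either $F^1(\tau,0,0,0)$ or $F^2(0,0,\tau,0)$. By (iii), $g(a(\tau))=g(a(0))+\alpha\tau$. Lemma 1 gives $v(a(1))-v(a(0))\ge1/(4\kappa)$, so $\alpha=0$ would force $\beta=0$. Hence $k=\beta/\alpha$ is well defined, and
$$a(\tau)+kv(a(\tau))=a(0)+kv(a(0))+\tau.\tag{16}$$

*Step 3: The number $k$ is a positive constant.* Let $\bar x,\bar u$ be the increments of $\hat x,u$ from $y$ to $y+e_i$. Define $k_n(i,y)=(1-\bar x_i)/\bar u_i$. Pairing $e_i=\bar x+K\bar u$ with $\bar u$ gives $\bar u_i\ge\bar u_i\bar x_i+\bar u_i^2/\kappa$. So $k_n\ge1/\kappa$.

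Let $r_n(i,j)$ be the coefficient of $\theta_2$ in $\Lambda_n$ divided by that of $\theta_1$, or zero if the latter vanishes. It does not depend on $Y$. By (16), the triple $(k_n(i,Y),k_n(j,Y),r_n(i,j))$ converges in law to $(k,k,k)$.

If $Y^*$ is an independent copy of $Y$, then $k_n(i,Y)$ and $k_n(j,Y^*)$ both differ from $r_n(i,j)$ by $o(1)$ in probability. These two variables are independent and identically distributed. So $k$ is deterministic, and $k\ge1/\kappa$.

*Step 4: The potential $V$ is matched to a scalar channel.* Let $\phi\in C_c^1(\mathbb R)$, $G=\phi(\hat x_i+ku_i)$ and $w=\Gamma^{-1}e_i$. By (10),
$$\mathbb E\,G(Y+\tau w)-\mathbb E\,G(Y)=\int_0^\tau\mathbb E\big[G(Y+tw)\,(\Gamma^{-1}\nabla\Psi(Y))_i\big]\,dt.$$
By (c), the last factor equals $v_n(\hat X_i)+o(1)$ in $L^2$.

Put $X_0=F^1(0)$, which has law $p$ by (b), and put $Y_0=X_0+kv(X_0)$. Pass to the limit using (16), and differentiate at $\tau=0$. We find
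$$\mathbb E\,\phi'(Y_0)=\mathbb E[\phi(Y_0)v(X_0)].$$
Consider the problem in dimension one with $K=k$. By (3), $\hat x(Y_0)=X_0$ and $V_k'(Y_0)=v(X_0)$. Taking $\phi=e^{V_k}\chi$ with $\chi\in C_c^1$ shows that $Y_0$ has density proportional to $e^{-V_k}$. Thus $V$ is matched to $k$.

In dimension one $\mathsf D(k)=0$, so a quadratic potential is also matched to $k$. By Proposition 2, $V$ is quadratic. This is a contradiction. ∎

### B. Proof of the Implication 2) ⇒ 3)

Take a subsequence along which $v(x)=\lambda x$. Then $0<\lambda<1$ and $p=\mathcal N(0,1/(1-\lambda))$. Let $Y\sim Q_{V_n}$ and $\tilde B=(I+\lambda K)^{-1}$. We have
$$\mathbb E\|u-\lambda\hat X\|^2=n\int(v_n(x)-\lambda x)^2p_n(x)\,dx=o(n),\qquad\tilde BY-\hat X=\tilde BK(u-\lambda\hat X).$$
For a uniform index $i$, put $\zeta_n=(\tilde BY)_i$. Then $\zeta_n-\hat X_i$ and $u_i-\lambda\zeta_n$ tend to zero in $L^2$. By (10),
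$$\mathbb E[u_i\phi(\zeta_n)\mid i]=\tilde B_{ii}\,\mathbb E[\phi'(\zeta_n)\mid i].$$
Any limit in law $(\zeta,b)$ of $(\zeta_n,\tilde B_{ii})$ therefore satisfies $\lambda\mathbb E[\zeta\phi(\zeta)\mid b]=b\,\mathbb E[\phi'(\zeta)\mid b]$. So, given $b$, the variable $\zeta$ is $\mathcal N(0,b/\lambda)$.

Unconditionally, $\zeta$ has law $p$. Comparing second and fourth moments gives $b=\lambda/(1-\lambda)$ almost surely.

The function $t\mapsto\frac t{1-t}-\frac1n\operatorname{tr}(I+tK)^{-1}$ has derivative at least one. It vanishes at $\lambda_n$ and tends to zero at $\lambda$. So $\lambda_n\to\lambda$ and $\|B_n-\tilde B\|\to0$. Thus $\mathsf D(K_n)=o(n)$ along a further subsequence of every subsequence. ∎

### C. Proof of the Implication 5) ⇒ 2)

By (8) and Proposition 1,
$$n\,\mathrm{KL}\big(p_n\,\big\|\,\mathcal N(0,\tfrac1{1-\lambda_n})\big)\le\mathcal L_G(K_n)-\log(n!P_c^\star)=o(n).$$
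By Pinsker's inequality every limit $p$ is Gaussian, so $V=\log(p/f)$ is quadratic. This completes the proof of Theorem 2. ∎

## VII. Conclusion

For every well-conditioned Gaussian noise at a fixed level, permutation recovery reduces, within a polynomial factor, to penalized least squares followed by sorting. One scalar convex penalty determines both the decoder and the optimal probability of correctness. For Gaussian data, linear decoders reach the optimal exponent exactly when this penalty is asymptotically quadratic. That class is much larger than the exact linear regime, but it calls for a different filter from the conditional mean.

## Appendix A: Proof of Lemma 4

Let $F$ and $G$ be the distribution functions of $p$ and of a measure $\nu$. First assume that $\nu$ has a positive continuous density. Let $p_\theta=(1-\theta)p+\theta\nu$, with quantile function $x_\theta$. Then $\partial_\theta x_\theta=(F-G)(x_\theta)/p_\theta(x_\theta)$.

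Writing $[\cdot]$ for clipping to $[-R,R]$, we obtain
$$\|\partial_\theta[x_\theta]\|_{L^2(0,1)}^2=\int_{-R}^R\frac{(F-G)^2}{p_\theta}\le\frac1{1-\theta}\int_{-R}^R\frac{(F-G)^2}p.$$
Take square roots, integrate over $\theta$, and add the clipping errors:
$$\mathsf W_2(\nu,p)\le2\Big(\int_{-R}^R\frac{(F-G)^2}p\Big)^{1/2}+\|(|x|-R)_+\|_{L^2(\nu)}+\|(|x|-R)_+\|_{L^2(p)}.$$
Gaussian smoothing extends this to $\nu=\nu_S$. The expected squares of the last two terms are equal, and they are at most $1/n$ by the choice of $R$. Finally, $\mathbb E(F-G)(s)^2=n^{-2}\,\mathrm{Var}\,\#\{i:S_i>s\}$, which is even in $s$. ∎

## Appendix B: Proof of Lemma 5

Let $Q=Q_{V_n}$. By (6) and Theorem 1, $\mathbb E\,e^{-\Delta}\ge e^{-\delta^2n}$ for some $\delta=\delta_n\to0$. We may assume $\delta\ge n^{-1/4}$. By (4), the set
$$\mathcal S=\{y:\operatorname{dist}(\hat x(y),\mathcal H_{d(y)})^2\le4\kappa\delta^2n\}$$
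satisfies $Q(\mathcal S)\ge\frac12e^{-\delta^2n}$ for large $n$. Put $\epsilon=\sqrt\delta$.

*Rescaling.* Let $b_{ij}=A^T(e_i-e_j)$. Minimize, over real numbers $t_{ij}=t_{ji}$, the function
$$\log\det\Gamma-\frac\epsilon n\sum_{i<j}t_{ij},\qquad\text{where }\ \Gamma=I+\sum_{i<j}e^{t_{ij}}b_{ij}b_{ij}^T.$$
For each $i$, the vectors $b_{ij}$ with $j\ne i$ are linearly independent. So the Cauchy–Binet formula gives $\log\det\Gamma\ge\sum_{j\ne i}(t_{ij})_+-C_A$, where $C_A$ does not depend on $t$. Averaging over $i$ shows that the objective is coercive for $\epsilon<2$.

At a minimizer, $e^{t_{ij}}b_{ij}^T\Gamma^{-1}b_{ij}=\epsilon/n$. Define $\ell_{ij}=(ne^{t_{ij}})^{1/2}(z_i-z_j)$, with gradient $a_{ij}$. Then
$$\Gamma=I+\frac1n\sum_{i<j}a_{ij}a_{ij}^T,\qquad a_{ij}^T\Gamma^{-1}a_{ij}=\epsilon,\qquad\operatorname{tr}(I-\Gamma^{-1})\le\epsilon n.\tag{17}$$

*Conditioning.* Let $L=(\Gamma-I)^{1/2}$. Take $Y\sim Q$ and an independent standard Gaussian vector $N_0$, and put $\Xi=LY+N_0$. Given $\Xi=\xi$, the density of $Y$ is proportional to $e^{-\Psi_\xi}$, where
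$$\Psi_\xi(y)=(V_n)_K(y)+\tfrac12\|\xi-Ly\|^2.$$
By Lemma 1, $c\Gamma\preceq\nabla^2\Psi_\xi\preceq C\Gamma$. Consider
$$G_1=\frac1{n^2}\sum_{i\ne j}\min\{(\hat x_i-\hat x_j)_+,(\ell_{ji})_+\},\qquad G_2=\mathsf W_2(\nu_{\hat x},p_n),\qquad G_3=\frac{\|\Gamma^{-1}\nabla\Psi_\xi-u\|}{\sqrt n}.$$
For fixed $\xi$, each is $C/\sqrt n$-Lipschitz in $y$ for the norm $\|\cdot\|_\Gamma$. For $G_1$, this follows from (17) and Cauchy–Schwarz. For $G_3$, it follows from $\Gamma^{-1}L^2=I-\Gamma^{-1}$.

We bound the three functions in turn.

- Let $x'$ be the point of $\mathcal H_{d(y)}$ nearest to $\hat x$. If $\ell_{ji}>0$, then $(\hat x_i-\hat x_j)_+\le|\hat x_i-x_i'|+|\hat x_j-x_j'|$. So $G_1\le C\delta$ on $\mathcal S$.
- By (15), $\mathbb EG_2\le C\delta$.
- We have $\Gamma^{-1}\nabla\Psi_\Xi-u=-(I-\Gamma^{-1})u-\Gamma^{-1}LN_0$. By (10), $\mathbb E\,uu^T\preceq\kappa I$, so $\mathbb EG_3^2\le C\epsilon$. Also, $G_3$ is $C/\sqrt n$-Lipschitz in $(Y,N_0)$.

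By (11), for $C$ large enough, the event $\{G_1\le C\delta,\ G_2\le C\delta,\ G_3\le C\sqrt\epsilon\}$ has probability at least $\frac14e^{-\delta^2n}$. Choose $\xi$ for which its conditional probability is at least as large, and set $\Psi=\Psi_\xi$.

Now apply (11) to this conditional law, in the norm $\|\cdot\|_\Gamma$. Each mean can exceed the corresponding threshold by at most $C\delta$, and each variance is at most $C/n$. Hence
$$\mathbb EG_1\le C\delta,\qquad\mathbb EG_2^2\to0,\qquad\mathbb EG_3^2\to0.$$
The third statement is (c). The second gives (b), by convexity of $\mathsf W_2^2$.

For (a), move in the direction $w=\Gamma^{-1}a_{ij}/\epsilon$. Then $\ell_{ij}$ changes at unit speed, and the second derivative of $\Psi$ is at most $C/\epsilon$. So the conditional density of $\ell_{ij}(Y)$ on each such line is at most $C/\sqrt\epsilon$. For uniform distinct $i,j$ and large $n$,
$$\Pr(\hat X_i-\hat X_j>\eta,\ \ell_{ij}\le0)\le\Pr(|\ell_{ij}|\le\sqrt\delta)+\frac{2\,\mathbb EG_1}{\sqrt\delta}\le C\delta^{1/4}.\qquad\blacksquare$$

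## Appendix C: Proof of Proposition 3

Use the quadratic potential given by (9), and put $t=1/(1-\lambda)$. The upper bound is Proposition 1.

Under $Q_V$, the variables $S_i=\hat X_i\sqrt{\lambda t/B_{ii}}$ all have law $p=\mathcal N(0,t)$. Moreover, $\mathbb E\|S-\hat X\|^2\le C\,\mathsf D(K)$.

The correlation matrix of $S$ has norm at most $C$. By Schur's product theorem, so do all its entrywise positive integer powers. Expanding an indicator in Hermite polynomials therefore gives
$$\mathrm{Var}\,\#\{i:S_i>s\}\le Cn\Pr(S_1>s)\le\frac{Cn\,p(s)}{1+s}.$$
Lemma 4 yields $n\,\mathbb E\,\mathsf W_2^2(\nu_S,p)\le C\log\log(n+1)$. The same holds for an i.i.d. sample. Now apply (7). ∎

## Appendix D: Proof of Proposition 4

Let $A=(I+K)^{-1}$, and use the quadratic potential given by (9).

Suppose the stated condition holds. Then $A$ and $B$ are within $o(\sqrt n)$ of positive multiples of $I$ in Frobenius norm. So $\mathsf D(K)=o(n)$, and a positive multiple of $AY$ is within $o(\sqrt n)$ of $BY$ in $L^2$. Asymptotic optimality follows from (7) and Appendix C.

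Conversely, suppose the decoder is asymptotically optimal. By condition 5) and (6), $\mathbb E\,e^{-\Delta}\ge e^{-o(n)}$ for the quadratic potential. Define $\mathcal S$ and $G_1$ as in Appendix B, now with $\ell_{ij}=(Ay)_i-(Ay)_j$. The function $G_1$ is $C/\sqrt n$-Lipschitz in the Euclidean norm, so (11) gives $\mathbb EG_1\to0$.

For uniform $i,j$, put $e=e_i-e_j$. When $i\ne j$, the pair $(e^TAY,e^TBY)$ is centered Gaussian with variances in $[c,C]$. Since $\mathbb EG_1\to0$, its correlation tends to one in probability over $i,j$. Thus $\|Ae-\gamma Be\|\to0$ in probability, for some $\gamma=\gamma_{ij}\in[c,C]$.

Multiplying by $(I+K)(I+\lambda K)$ gives $\|(1-\gamma)e+(\lambda-\gamma)Ke\|\to0$. Since $\lambda<1/2$, this keeps $|\lambda-\gamma|$ bounded away from zero. Hence $\|Ke-\gamma'e\|\to0$ for some bounded $\gamma'$.

Both $K_{ij}$ and $(K^2)_{ij}$ have mean square $O(1/n)$. Comparing coordinates $i$ and $j$, and then norms, gives
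$$(K^2)_{ii}+(K^2)_{jj}-2K_{ii}K_{jj}\to0$$
in probability. Taking expectations yields $\frac1n\operatorname{tr}K^2-(\frac1n\operatorname{tr}K)^2\to0$, which is the stated condition. ∎

## Appendix E: Proof of Proposition 6

Divide $[0,n]$ into $n^4$ equal cells. For $\theta\in[\mu,3\kappa^3]^{n^4}$, let $W_\theta$ be the even $C^1$ function with $W_\theta(0)=0$ whose second derivative is $\theta_k$ on cell $k$ and $\mu$ beyond $n$.

Let $V$ be the matched potential. If $\theta$ consists of the cell averages of $V''$, then
$$-Cn^{-2}\le V(x)-V(0)-W_\theta(x)\le Cn^{-2}+C(|x|-n)_+^2.$$
Use the left inequality in the second term of (5). Use the right inequality, with Jensen's inequality under $Q_{W_\theta}$, in the first term. By sub-Gaussianity,
$$\Phi(W_\theta)\le\Phi(V)+\frac Cn+C\sum_i\mathbb E_{W_\theta}(|\hat X_i|-n)_+^2\le\mathcal L(K)+C.$$

The map $\theta\mapsto\Phi(W_\theta)$ is convex. Let $g_k=\partial W_\theta/\partial\theta_k$, so that $0\le g_k(x)\le|x|$, and let $p_\theta\propto fe^{W_\theta}$. A subgradient has components
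$$n\int g_k\,p_\theta-\mathbb E_{W_\theta}\sum_ig_k(\hat X_i).$$
The first term is a one-dimensional integral. It has polynomial size and can be computed by quadrature, because $p_\theta$ has Gaussian decay beyond $Cn$.

One sample from $Q_{W_\theta}$ gives an unbiased estimate of the second term, with polynomially bounded variance. By Lemma 1, this measure is strongly log-concave with bounded condition number. The Langevin algorithm therefore samples it within total variation $\eta$ in time polynomial in $n$ and $1/\eta$ [20]. The required gradients are obtained to exponential accuracy by gradient descent on $\mathcal E_{W_\theta}(\cdot,y)$.

After $m$ steps, projected stochastic subgradient descent has expected excess of order $\text{diameter}\times\text{root-mean-square subgradient}/\sqrt m$ [21]. Take $m$ and the inverse accuracies to be large polynomials. With probability at least $2/3$, we obtain $W$ with $\Phi(W)\le\mathcal L(K)+C$. By (8), $\mathbb E_V\|\hat x_W-\hat x_V\|^2\le C$.

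Given $y$, run $C\log n$ gradient steps on $\mathcal E_W(\cdot,y)$, starting from zero. Each step costs $O(n^2)$, and the result satisfies $\|\tilde x-\hat x_W(y)\|\le\|y\|/n$. By (7) and (15), sorting $\tilde x$ gives $P_c\ge n^{-C}P_c^\star$. ∎

## Appendix F: Proof of Proposition 7

As in [10], we encode a graph in Gaussian orthant probabilities. Max-Cut on cubic graphs is NP-hard to approximate within some constant factor below one [22].

Let $A$ be the adjacency matrix of a cubic graph with $m$ vertices and edge set $E$. Put $n=2m$ and $(Tx)_k=x_{2k}-x_{2k-1}$. For a small rational $\epsilon\le1/12$, let $K^{-1}=I+\epsilon T^TAT$. Choose $y$ so that $X_{2k-1}$ and $X_{2k}$ both have posterior mean $kn$.

Under the posterior, $TX$ is centered Gaussian with precision matrix $I+\epsilon A$. So its sign pattern equals $s$ with probability
$$P(s)=2^{-m}\det(I+\epsilon A)^{1/2}\,\mathbb E\exp\Big(-\epsilon\sum_{kl\in E}s_ks_l|g_k||g_l|\Big),$$
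where $g$ is standard Gaussian.

Consider the logarithm of the last expectation as a function of $\epsilon$. Its derivative at zero is $-\frac2\pi\sum_{kl\in E}s_ks_l$. Its second derivative is the variance of a quadratic form of bounded norm, under a well-conditioned centered Gaussian restricted to an orthant. The Poincaré inequality in (10) remains valid on convex sets [23], so this variance is $O(m)$. Hence
$$\log P(s)=\text{const}+\frac{4\epsilon}\pi\,\mathrm{cut}(s)+O(\epsilon^2m),\qquad P(s)\ge e^{-Cm}.$$

Except with probability $e^{-\Omega(n^2)}$, the $m$ pairs occupy consecutive positions in their natural order. For large $n$, a permutation within a factor $e^{-\epsilon^2n}$ of the posterior maximum must therefore have this form. Its signs give a cut within $O(\epsilon m)$ of the maximum cut, which is at least $3m/4$. Taking $\epsilon$ small completes the reduction. ∎
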